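# On the five stability radii of the lexicographic combinatorial bottleneck problem

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider the combinatorial problem with $n$ lexicographically ordered minimax criteria whose coefficients are perturbed in the Chebyshev norm. Gurevskii and Emelichev characterised five types of stability of this problem. We give exact formulas for the five corresponding radii, from which their theorem on stability and strong stability follows. For rational data and systems in which no trajectory contains another, we reduce the computation of the radii to one combinatorial test. Given this test, three of the radii are computable in polynomial time. The other two can be approximated in polynomial time with ratio 2, and found exactly if $n$ is fixed or the trajectories are the bases of a matroid. Unless P = NP, the ratio 2 cannot be lowered, even for paths in series-parallel graphs. For directed paths and for assignments, recognising stability is coNP-complete already with two criteria.

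## 1. INTRODUCTION

The stability of a vector discrete optimisation problem can be studied at two levels. At the qualitative level, one asks whether a property of the optimal set survives all sufficiently small perturbations. For the lexicographic bottleneck problem, Gurevskii and Emelichev [1] answered this question for five properties. Their main theorem says that stability and strong stability are equivalent and gives a criterion for both (see also [2] and, for wider classes of criteria, [3]).

At the quantitative level, one asks for the limiting size of such perturbations, called the radius. Radii were studied for scalar bottleneck problems in [4–6], for the Pareto set under bottleneck criteria in [7], and for the lexicographic set under linear criteria in [8]. For lexicographic problems with nonlinear criteria, there are lower bounds for the five radii [9], two-sided bounds for Savage's criteria [10], and a formula for the quasistability radius under minimax criteria [11]. To our knowledge, exact formulas for the radii of stability and strong stability of the problem in [1] were not known for $n\ge2$, nor was the complexity of recognising its stability.

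Here we find all five radii in the Chebyshev norm, for every system of trajectories and every number of criteria (Theorem 1). The equivalence proved in [1] turns into an identity between two radii. In view of [11], we claim no priority for the quasistability radius; the radius of strong quasistability is obtained from the same quantity.

Theorem 2 expresses the radius of strong stability without enumerating trajectories. For rational data and systems in which no trajectory contains another, it leads to algorithms and matching hardness results (Theorems 3–5). For classes of such systems closed under three natural operations, Theorem 6 gives a dichotomy: if P ≠ NP and a certain test is available, then the radii of stability and strong stability are either computable in polynomial time or approximable with best ratio exactly 2.

Several tools are borrowed. Choosing the data most favourable to a fixed solution is customary in interval optimisation (see [12] for scalar bottleneck problems). The threshold method goes back to [13]. Enumeration of threshold vectors, and the encoding of truth assignments by a chain of parallel edges, are used for bottleneck problems in [14].

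## 2. DEFINITIONS, NOTATION, AND PROPERTIES

Let $N_m=\{1,\dots,m\}$, $m\ge2$, and let $T$ be a system of at least two nonempty subsets of $N_m$, called trajectories. For $A=[a_{ij}]\in\mathbf R^{n\times m}$ and $S\subseteq N_m$ put
$$f_i(S,A)=\max_{j\in S}a_{ij},\qquad f_i(\varnothing,A)=-\infty,\qquad f=(f_1,\dots,f_n).$$
We write $t\succ_A t'$ if $f(t,A)$ is lexicographically greater than $f(t',A)$. The problem $Z^n(A)$ asks for the set $L^n(A)$ of trajectories whose vector $f(t,A)$ is lexicographically least. For the unperturbed matrix we abbreviate $f_i(S)=f_i(S,A)$ and $L=L^n(A)$.

Let $\|B\|=\max|b_{ij}|$ and $\Xi(\varepsilon)=\{B\in\mathbf R^{n\times m}:\|B\|<\varepsilon\}$. For $\varepsilon>0$, consider the conditions

- (S1) $\forall B\in\Xi(\varepsilon)\quad (L^n(A+B)\subseteq L)$,
- (S2) $\forall B\in\Xi(\varepsilon)\quad (L^n(A+B)\cap L\ne\varnothing)$,
- (S3) $\forall B\in\Xi(\varepsilon)\quad (L\subseteq L^n(A+B))$,
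- (S4) $\exists t'\in L\quad\forall B\in\Xi(\varepsilon)\quad (t'\in L^n(A+B))$,
- (S5) $\forall B\in\Xi(\varepsilon)\quad (L^n(A+B)=L)$.

The radius $\rho_q\in[0,+\infty]$ is the supremum of those $\varepsilon$ for which (S$q$) holds, and $\rho_q=0$ if there are none. In the terminology of [1], the inequalities $\rho_1>0,\dots,\rho_5>0$ mean that the problem is, respectively, stable, strongly stable, quasistable, strongly quasistable, and steady.

Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the common value of $f$ on $L$, and put
$$E=\{j\in N_m:\ a_{ij}\le\lambda_i\ \text{ for all } i\in N_n\}.$$
We call a set $S\subseteq N_m$ *feasible* if it contains a trajectory. For $t\in T$, $t'\in L$, and $k\in N_n$, define
$$w_k(t)=\max_{i\in N_k}\bigl(f_i(t)-\lambda_i\bigr),\qquad d=\min_{t\in T\setminus L}w_n(t),$$
$$\gamma(t,t')=\min_{k\in N_n}\max\bigl\{w_k(t),\ f_k(t)-f_k(t'\setminus t)\bigr\}.$$
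Here $d=+\infty$ if $L=T$, and $\gamma(t,t')=+\infty$ if $t'\subseteq t$.

If $f_i(t)\le\lambda_i$ for all $i\in N_k$, then the lexicographic minimality of $\lambda$ forces equality for all these $i$. Also $f_1(t)\ge\lambda_1$. This gives the first two properties.

**Property 1.** *A trajectory belongs to $L$ if and only if it is contained in $E$.*

**Property 2.** *We have $0\le w_1(t)\le\dots\le w_n(t)$, and $w_k(t)=0$ if and only if $f_i(t)=\lambda_i$ for all $i\in N_k$. In particular, $d>0$.*

Put $R=\{|a_{ij}-a_{il}|:\ i\in N_n,\ j,l\in N_m\}$, so that $|R|\le nm^2$. Every $\lambda_i$ is an entry of the $i$th row, whence the next property.

**Property 3.** *The numbers $d$ and $\gamma(t,t')$ belong to $R\cup\{+\infty\}$.*

A *window of order* $k\in N_n$ is a pair $(u,v)$ of vectors in $\mathbf R^k$ with $u_i\le\lambda_i\le v_i$ for $i\in N_k$. Its *width* is $\max_i(v_i-u_i)$. Put
$$G(u)=\{j\in E:\ a_{ij}<u_i\ \text{ for all } i\in N_k\},$$
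$$W(v)=\{j\in N_m:\ a_{ij}\le v_i\ \text{ for all } i\in N_k\}.$$
Then $G(u)\subseteq E\subseteq W(v)$. The window is *critical* if there is a set $S$ such that
$$G(u)\subseteq S\subseteq W(v),\qquad S\text{ is feasible},\qquad S\cap E\text{ is infeasible}.\tag{1}$$

**Property 4.** *If $(u,v)$ is critical and $u'\le u$, $v'\ge v$ componentwise, then $(u',v')$ is critical.*

The last two notions depend only on $T$. Let $X\subseteq Y\subseteq N_m$. An element $j\in Y\setminus X$ is *essential for* $(X,Y)$ if there is a feasible set $S$ such that $X\subseteq S\subseteq Y$ and $S\setminus\{j\}$ is infeasible.

The *exchange number* $\kappa(T)$ is the largest cardinality of a set $D$ for which there are a set $Q$ and an element $c\notin D$ such that
$$Q\cup\{c\}\text{ and }Q\cup D\text{ are feasible},\qquad Q\cup D'\text{ is infeasible for all }D'\subsetneq D.\tag{2}$$
Thus $\kappa(T)$ measures how many elements may be needed to replace a single one.

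## 3. AUXILIARY RESULTS

The first lemma shows that one perturbation favours a given trajectory against all the optima at once.

**Lemma 1.** *For any $t\in T$ and $\beta>0$ there is a matrix $B^0$ with $\|B^0\|\le\beta$ such that, for every $t'\in L$,*

(i) *if $w_n(t)\le2\beta$, then $f(t,A+B^0)\le f(t',A+B^0)$ componentwise;*

(ii) *if $\gamma(t,t')<2\beta$, then $t'\succ_{A+B^0}t$.*

*Proof.* Define $A^0=A+B^0$ by
$$a^0_{ij}=\begin{cases}a_{ij}+\beta, & j\notin t,\\ \min\{a_{ij}+\beta,\ f_i(t)-\beta\}, & j\in t.\end{cases}$$
Since $f_i(t)\ge a_{ij}$ for $j\in t$, we have $\|B^0\|\le\beta$. Moreover, $f_i(t,A^0)=f_i(t)-\beta$.

Suppose that $f_i(t)-\lambda_i\le2\beta$, and choose $j\in t'$ with $a_{ij}=\lambda_i$. Then
$$f_i(t',A^0)\ge a^0_{ij}\ge\min\{\lambda_i+\beta,\ f_i(t)-\beta\}=f_i(t,A^0).\tag{3}$$
This gives (i).

In case (ii), there is $k$ with $w_k(t)<2\beta$ and $f_k(t)-f_k(t'\setminus t)<2\beta$. Then (3) holds for all $i\in N_k$, and
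$$f_k(t',A^0)\ge f_k(t'\setminus t)+\beta>f_k(t)-\beta=f_k(t,A^0).$$
Hence $t'\succ_{A^0}t$. ∎

**Lemma 2.** *Let $t\in T$, $t'\in L$, and $B\in\Xi(\varepsilon)$.*

(i) *If $f(t,A+B)=f(t',A+B)$, then $w_n(t)<2\varepsilon$.*

(ii) *If $t'\succ_{A+B}t$, then $\gamma(t,t')<2\varepsilon$.*

*Proof.* For nonempty $S$ we have $|f_i(S,A+B)-f_i(S)|<\varepsilon$. Therefore $f_i(t,A+B)\le f_i(t',A+B)$ implies $f_i(t)-\lambda_i<2\varepsilon$. This gives (i).

In case (ii), let $k$ be the first index at which the two perturbed vectors differ. By the same implication, $w_k(t)<2\varepsilon$. Since $f_k(t',A+B)>f_k(t,A+B)$, the maximum defining $f_k(t',A+B)$ is attained outside $t$. Thus $f_k(t'\setminus t,A+B)>f_k(t,A+B)$, and so $f_k(t)-f_k(t'\setminus t)<2\varepsilon$. ∎

**Lemma 3.** *A window $(u,v)$ is critical if and only if some $j\in W(v)\setminus E$ is essential for $(G(u),W(v))$.*

*Proof.* Let $S$ satisfy (1). Add the elements of $S\setminus E$ to $S\cap E$ one at a time. All the resulting sets lie between $G(u)$ and $W(v)$, so the element at which the set first becomes feasible is essential.

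Conversely, let $S$ show that $j\notin E$ is essential. Then $S\cap E\subseteq S\setminus\{j\}$ is infeasible, and (1) holds. ∎

For $D\subseteq N_m$ and a given order $k$, let $v^D\in\mathbf R^k$ have the components $v^D_i=\max\{\lambda_i,f_i(D)\}$.

**Lemma 4.** *If a window $(u,v)$ is critical, then there is a set $D$ with $|D|\le\min\{n,\kappa(T)\}$ such that $v^D\le v$ and $(u,v^D)$ is critical.*

*Proof.* Let $S$ satisfy (1), and let $Q$ be an inclusion-maximal infeasible subset of $E$ containing $S\cap E$. By Property 1, $E$ is feasible. Hence there is $c\in E\setminus Q$, and $Q\cup\{c\}$ is feasible by maximality.

The set $Q\cup(S\setminus E)$ contains $S$ and is therefore feasible. Choose an inclusion-minimal $D\subseteq S\setminus E$ for which $Q\cup D$ is feasible. Then (2) holds, so $|D|\le\kappa(T)$. Since $D\subseteq W(v)$, we have $v^D\le v$. Further,
$$G(u)\subseteq Q\cup D\subseteq W(v^D),\qquad (Q\cup D)\cap E=Q,$$
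so $(u,v^D)$ is critical.

Finally, retain in $D$ only one element attaining $f_i(D)$ for each $i\in N_k$. This leaves $v^D$ unchanged and ensures $|D|\le n$. ∎

## 4. ANALYSIS OF THE FIVE RADII

**Theorem 1.** *For every system $T$ and every $A\in\mathbf R^{n\times m}$, $n\ge1$, the radii of $Z^n(A)$ in the Chebyshev norm are*
$$\rho_2=\frac12\min_{t\in T}\max_{t'\in L}\gamma(t,t'),\qquad \rho_1=\min\{d/2,\ \rho_2\},$$
$$\rho_3=\frac12\min_{t'\in L}\min_{t\in T}\gamma(t,t'),\qquad \rho_4=\frac12\max_{t'\in L}\min_{t\in T}\gamma(t,t'),\qquad \rho_5=\min\{d/2,\ \rho_3\}.$$

*Proof.* Fix $\varepsilon>0$. Suppose that $L^n(A+B)\cap L=\varnothing$ for some $B\in\Xi(\varepsilon)$, and take $t\in L^n(A+B)$. Then $t'\succ_{A+B}t$ for all $t'\in L$. By Lemma 2,
$$\max_{t'\in L}\gamma(t,t')<2\varepsilon.\tag{4}$$
Conversely, let $t$ satisfy (4). Choose $2\beta$ strictly between the two sides of (4). Lemma 1 gives $B^0\in\Xi(\varepsilon)$ under which no trajectory of $L$ is optimal. Thus (S2) fails exactly when some $t$ satisfies (4). This proves the formula for $\rho_2$ and shows that (S2) fails exactly when $\rho_2<\varepsilon$.

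Next, we show that (S1) fails exactly when $\min\{d/2,\rho_2\}<\varepsilon$. Let $t\in L^n(A+B)\setminus L$ with $B\in\Xi(\varepsilon)$. If $L^n(A+B)$ is disjoint from $L$, then $\rho_2<\varepsilon$. Otherwise $f(t,A+B)=f(t',A+B)$ for some $t'\in L$, and Lemma 2 gives $d\le w_n(t)<2\varepsilon$.

Conversely, if $\rho_2<\varepsilon$, then (S2) fails, and hence so does (S1). If $d<2\varepsilon$, choose $t\notin L$ with $w_n(t)=d$ and apply Lemma 1 with $\beta=d/2$. By (i), the set $L^n(A+B^0)$ either contains $t$ or is disjoint from $L$. In both cases (S1) fails. This proves the formula for $\rho_1$.

By part (ii) of Lemmas 1 and 2, a given $t'\in L$ loses optimality under some $B\in\Xi(\varepsilon)$ exactly when $\min_{t\in T}\gamma(t,t')<2\varepsilon$. The formulas for $\rho_3$ and $\rho_4$ follow.

Finally, (S5) is the conjunction of (S1) and (S3), and $\rho_3\le\rho_2$. Therefore $\rho_5=\min\{\rho_1,\rho_3\}=\min\{d/2,\rho_3\}$. ∎

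Let us recover the main theorem of [1]. Put $L_k=\{t\in T: w_k(t)=0\}$ and $J_k(t)=\{j\in t: a_{kj}=f_k(t)\}$.

**Corollary 1** ([1, Theorem 1])**.** *Stability and strong stability are equivalent. They hold if and only if for each $t\in L_1$ there is $t'\in L$ such that $J_k(t')\subseteq J_k(t)$ whenever $t\in L_k$.*

*Proof.* Since $d>0$, we have $\rho_1>0$ if and only if $\rho_2>0$. The latter means that for each $t\in T$ there is $t'\in L$ with $\gamma(t,t')>0$. By Property 2, $\gamma(t,t')=0$ exactly when, for some $k$, we have $t\in L_k$ and $f_k(t'\setminus t)=\lambda_k$. For $t\in L_k$, the last equality means that $J_k(t')\not\subseteq J_k(t)$. ∎

Although $\rho_1$ and $\rho_2$ vanish together, their ratio is unbounded.

**Example 1.** Let $n=1$, $T=\{\{1,2\},\{1,3\}\}$, and $A=(x,\ 0,\ x+1)$ with $x>0$. Then $L=\{\{1,2\}\}$, $d=1$, and $\gamma(\{1,3\},\{1,2\})=x+1$. Hence $\rho_1=1/2$ and $\rho_2=(x+1)/2$.

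Both extrema in the formula for $\rho_2$ may range over exponentially many trajectories. The next theorem removes them.

**Theorem 2.** *Let $0\le r<\infty$. Then $2\rho_2\le r$ if and only if there is a critical window of width at most $r$.*

*Proof.* We begin with the sufficiency. Let $(u,v)$ have order $k$ and width at most $r$, and let $S$ satisfy (1). Take a trajectory $t\subseteq S$. Then $f_i(t)\le v_i\le\lambda_i+r$ for $i\in N_k$, so $w_k(t)\le r$.

Let $t'\in L$. Since $t'\subseteq E$ and $S\cap E$ is infeasible, there is $j\in t'\setminus S$. This element lies outside $t$ and belongs to $E\setminus G(u)$. Hence $a_{ij}\ge u_i$ for some $i\in N_k$, and
$$f_i(t)-f_i(t'\setminus t)\le v_i-u_i\le r,\qquad w_i(t)\le r.$$
Thus $\gamma(t,t')\le r$ for every $t'\in L$, and $2\rho_2\le r$ by Theorem 1.

For the necessity, take $t$ with $\gamma(t,t')\le r$ for all $t'\in L$. Then $w_1(t)\le r$. Let $k$ be the largest index with $w_k(t)\le r$, and put
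$$v_i=\max\{\lambda_i,f_i(t)\},\qquad u_i=v_i-r,\qquad i\in N_k.$$
This is a window of width $r$. The set $S=t\cup G(u)$ is feasible and lies between $G(u)$ and $W(v)$. Suppose that $S\cap E$ contains a trajectory $t'$. Then $t'\in L$ by Property 1. There are two cases.

*Case 1:* $f_i(t)<\lambda_i$ for some $i\in N_k$. Since $u_i\le\lambda_i$, every $j\in S$ satisfies $a_{ij}<\lambda_i$. This contradicts $f_i(t')=\lambda_i$.

*Case 2:* $v_i=f_i(t)$ for all $i\in N_k$. Since $t'\setminus t\subseteq G(u)$, we have $f_i(t)-f_i(t'\setminus t)>r$ for $i\le k$. For $i>k$ we have $w_i(t)>r$. Hence $\gamma(t,t')>r$, contrary to the choice of $t$.

Thus $S\cap E$ is infeasible, and the window is critical. ∎

There is exactly one window of width zero of each order, so we obtain the following criterion.

**Corollary 2.** *The problem $Z^n(A)$ is stable if and only if none of the $n$ windows $u=v=(\lambda_1,\dots,\lambda_k)$, $k\in N_n$, is critical.*

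## 5. COMPLEXITY OF COMPUTING THE RADII

In this section $A$ is rational and $T$ is an *antichain*, that is, no trajectory contains another. Simple paths between two terminals, spanning trees, and perfect matchings are examples. Graphs may have parallel edges.

A *test* determines whether a given element is essential for a given pair $(X,Y)$. An *algorithm with tests* receives $A$ and accesses $T$ only through tests, each counted as one step. An algorithm approximates $\rho$ *with ratio* $\theta$ if it returns $\hat\rho$ with $\rho\le\hat\rho\le\theta\rho$. The number $n$ is part of the input unless stated otherwise.

**Theorem 3.** *For antichains and rational matrices, there are algorithms with tests which*

(i) *compute $\rho_3$, $\rho_4$, and $\rho_5$ in polynomial time;*

(ii) *approximate $\rho_1$ and $\rho_2$ with ratio 2 in polynomial time, and in particular recognise stability;*

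(iii) *given an integer $h\ge\min\{n,\kappa(T)\}$, compute $\rho_1$ and $\rho_2$ in time $m^h$ times a polynomial in the size of $A$.*

*Proof.* Since $T$ is an antichain, $j$ is essential for $(\varnothing,Y)$ exactly when $j$ lies in a trajectory contained in $Y$. So $m$ tests decide whether $Y$ is feasible.

We find $\lambda_1,\dots,\lambda_n$ in turn: $\lambda_k$ is the least entry $x$ of row $k$ for which the set
$$\{j:\ a_{ij}\le\lambda_i\text{ for all }i<k,\ \ a_{kj}\le x\}$$
is feasible. This also gives $E$. Put $W_k(r)=W(\lambda_1+r,\dots,\lambda_k+r)$, so that $w_k(t)\le r$ means $t\subseteq W_k(r)$. By Property 1, $d\le r$ exactly when some $j\notin E$ lies in a trajectory contained in $W_n(r)$. By Property 3, we obtain $d$ by scanning $r\in R$. Below, the least element of an empty set is $+\infty$.

(i) For $j\in E$, let $r_j$ be the least $r\in R$ such that, for some $k$, the set
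$$\{l\in W_k(r)\setminus\{j\}:\ a_{kl}\le a_{kj}+r\}\tag{5}$$
is feasible. By definition, $\gamma(t,t')\le r$ exactly when $t$ is contained in (5) for some $k$ and some $j\in t'$. With Property 3, this gives
$$\min_{t\in T}\gamma(t,t')=\min_{j\in t'}r_j.$$
By Theorem 1 and Property 1, $2\rho_3$ is the least $r_j$ over the elements $j$ essential for $(\varnothing,E)$. Likewise, $2\rho_4$ is the largest $x\in R\cup\{+\infty\}$ for which $\{j\in E:r_j\ge x\}$ is feasible. Finally, $\rho_5=\min\{d/2,\rho_3\}$.

(ii) By Lemma 3, at most $m$ tests decide whether a window is critical. Let $\hat\rho_2$ be the least $r\in R$ such that, for some $k$, the window
$$u_i=\lambda_i-r,\qquad v_i=\lambda_i+r,\qquad i\in N_k,\tag{6}$$
is critical. Its width is $2r$, so Theorem 2 gives $\rho_2\le\hat\rho_2$.

If $\rho_2$ is finite, then $r=2\rho_2$ belongs to $R$, and there is a critical window of width at most $r$. By Property 4, the window (6) of the same order is critical. Hence $\hat\rho_2\le2\rho_2$. The number $\min\{d/2,\hat\rho_2\}$ then approximates $\rho_1$ with ratio 2.

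(iii) Let $r\in R$. For each order $k$ and each set $D$ with $|D|\le h$, consider the pair
$$v=v^D,\qquad u_i=v^D_i-r,\quad i\in N_k,$$
whenever it is a window. By Theorem 2, Lemma 4, and Property 4, we have $2\rho_2\le r$ exactly when one of these windows is critical. There are at most $2nm^h$ of them. Scanning $R$ gives $\rho_2$, and hence $\rho_1$. ∎

The next theorem shows that the test cannot be avoided.

**Theorem 4.** *Consider a class of antichains, each given by an encoding of length at least $m$, for which feasibility of a set can be decided in polynomial time. For rational matrices, the following assertions about this class are equivalent:*

(a) *the test can be performed in polynomial time;*

(b) *stability can be recognised in polynomial time for $n=2$ and $a_{ij}\in\{0,1,2\}$;*

(c) *for each fixed $n$, all five radii can be computed in polynomial time;*

(d) *$\rho_1$ and $\rho_2$ can be approximated with ratio 2 in polynomial time for arbitrary $n$.*

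*Proof.* By Theorem 3, (a) implies (c) and (d). Each of (c) and (d) implies (b). It remains to derive (a) from (b).

Let $X\subseteq Y$ and $j\in Y\setminus X$. If $X$ is feasible or $Y$ is infeasible, then $j$ is not essential. If $Y$ is feasible and $Y\setminus\{j\}$ is not, then $j$ is essential. So we may assume that
$$X\text{ is infeasible},\qquad Y\setminus\{j\}\text{ is feasible}.\tag{7}$$
Put
$$a_{1l}=\begin{cases}0,& l\in X,\\ 1,& l\in Y\setminus X,\\ 2,& l\notin Y,\end{cases}\qquad\qquad a_{2l}=\begin{cases}1,& l=j,\\ 0,& l\ne j.\end{cases}\tag{8}$$
By (7), $\lambda=(1,0)$ and $E=Y\setminus\{j\}$. The zero-width window of order 2 has $W(v)=E$ and is not critical. The one of order 1 has $G(u)=X$ and $W(v)=Y$. By Corollary 2 and Lemma 3, $Z^2(A)$ is unstable exactly when $j$ is essential for $(X,Y)$. ∎

**Corollary 3.** *If $T$ consists of the bases of a matroid with a polynomial independence test, in particular of the spanning trees of a graph, then all five radii are computable in polynomial time for arbitrary $n$.*

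*Proof.* The feasible sets are the spanning sets. We claim that $j$ is essential for $(X,Y)$ exactly when $Y$ is spanning and $j$ is outside the closure of $X$. The necessity is immediate. For the sufficiency, extend a basis of $X$, together with $j$, to a base $t\subseteq Y$ of the matroid, and take $S=X\cup t$. Then $S\setminus\{j\}$ lies in the closure of $t\setminus\{j\}$ and is not spanning. Thus the test is polynomial.

If (2) holds with $D\ne\varnothing$, then the rank of $Q$ is one less than the full rank. A single element of $D$ therefore makes $Q$ spanning, and $|D|=1$. So Theorem 3 applies with $h=1$. ∎

**Corollary 4.** *If $T$ consists of the simple paths between two terminals of an undirected graph, then the test is polynomial. Hence assertions (c) and (d) of Theorem 4 hold.*

*Proof.* Delete the edges outside $Y$ and contract those of $X$. If the terminals merge, no edge is essential. Otherwise $j$ is essential exactly when it lies on a simple path between the terminals in the resulting graph. Equivalently, $j$ lies on a common cycle with an auxiliary edge joining the terminals. This is decided by finding the blocks of the graph. ∎

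**Corollary 5.** *Let $T$ consist either of the simple paths between two terminals of a digraph or of the perfect matchings of a bipartite graph. In each case, recognising stability is coNP-complete, even for $n=2$ and $a_{ij}\in\{0,1,2\}$. Unless P = NP, neither $\rho_1$ nor $\rho_2$ can then be approximated in polynomial time with any finite ratio.*

*Proof.* Feasibility is polynomially decidable in both cases. By Corollary 2, an order $k$ and a set $S$ satisfying (1) certify instability, so the problem is in coNP.

By [15], the following problem is NP-complete: given a digraph and distinct vertices $s,x_1,x_2,z$, decide whether there are vertex-disjoint paths from $s$ to $x_1$ and from $x_2$ to $z$. Delete all loops, all arcs entering $s$, and all arcs leaving $z$. Add a new arc $j=(x_1,x_2)$ and two arcs from $s$ to $z$. The required paths exist exactly when $j$ lies on a simple path from $s$ to $z$. This means that $j$ is essential for $(\varnothing,Y)$, where $Y$ is the set of all arcs. Condition (7) holds, so (8) completes the reduction for paths.

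For matchings, take vertices $x^+$ for $x\ne z$ and $x^-$ for $x\ne s$. Represent each arc $(x,y)$ by an edge $x^+y^-$. Add the set $X$ of edges $x^+x^-$, $x\notin\{s,z\}$, and let $Y$ now be the set of all edges.

A set $F$ of arcs contains a path from $s$ to $z$ exactly when $F\cup X$ contains a perfect matching. Indeed, a simple path is completed to a perfect matching by edges of $X$. Conversely, following the edges of a perfect matching from $s^+$ traces a path which repeats no vertex and ends at $z$. Hence the required paths exist exactly when $j$ is essential for $(X,Y)$, and we apply (8) again.

Finally, an approximation with finite ratio distinguishes a zero radius from a positive one. ∎

The proof of Theorem 3(i) uses only tests with $X=\varnothing$, which are polynomial for perfect matchings. Thus, for assignments, $\rho_3$, $\rho_4$, and $\rho_5$ are computable in polynomial time, although recognising stability is coNP-complete.

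We now show that the ratio 2 is optimal. For $p,\nu\ge1$, let $T_{p,\nu}$ be the system on the elements
$$e,\qquad c_1,\dots,c_\nu,\qquad y_1,\bar y_1,\dots,y_p,\bar y_p$$
with two kinds of trajectories. The first kind are the sets $\{e,c_l\}$. The second kind are the sets $t_\alpha=\{e\}\cup\alpha$, where $\alpha$ contains exactly one element of each pair $\{y_i,\bar y_i\}$.

These are the simple paths between the terminals of an undirected series-parallel graph. In this graph the edge $e$ is followed by the parallel connection of the edges $c_l$ and a chain of $p$ pairs of parallel edges.

**Theorem 5.** *For the systems $T_{p,\nu}$ and matrices with entries in $\{0,1,2,3\}$, with $n$ part of the input, it is NP-hard to distinguish the case $\rho_1=\rho_2=1/2$ from the case $\rho_1=\rho_2=1$.*

*Proof.* We reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete [16]. Identify the variables with $y_1,\dots,y_p$, the clauses with $c_1,\dots,c_\nu$, and a truth assignment with the set $\alpha$ of its true literals.

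Take $n=2p+1$, and index the first $2p$ rows by the literals. In the row of a literal $y$, put

- 3 in the column of the opposite literal;
- 2 in the column of $e$;
- 1 in the columns of the clauses containing $y$;
- 0 elsewhere.

In the last row, put 2 in the columns of all literals and 0 elsewhere.

Every trajectory $\{e,c\}$ has the criterion vector $(2,\dots,2,0)$. For $t_\alpha$, the criterion of the literal $y$ equals 2 if $y\in\alpha$ and 3 otherwise, and the last criterion equals 2. Hence $L$ consists of the trajectories $\{e,c\}$, and
$$w_k(t_\alpha)\le1\quad(k<n),\qquad w_n(t_\alpha)=2,\qquad d=2.$$

We have $\{e,c\}\setminus t_\alpha=\{c\}$. The difference $f_k(t_\alpha)-a_{kc}$ equals 1 if $k$ is the row of a literal which belongs to $\alpha$ and occurs in $c$. In every other row it is at least 2, and in the last row it equals 2. Therefore
$$\gamma(t_\alpha,\{e,c\})=\begin{cases}1&\text{if }\alpha\text{ satisfies }c,\\ 2&\text{otherwise.}\end{cases}$$
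Trajectories $t\in L$ do not affect the minimum defining $\rho_2$, since $\gamma(t,t)=+\infty$. By Theorem 1, $\rho_1=\rho_2=1/2$ if the formula is satisfiable, and $\rho_1=\rho_2=1$ otherwise. ∎

This construction turns out to be the only obstacle to exact computation in the following classes. Call a class of antichains, considered up to renumbering of elements, *closed* if it is preserved by three operations:

1. *Taking a minor.* For $X\subseteq Y$, pass to the system on $Y\setminus X$ of inclusion-minimal sets $F$ with $X\cup F$ feasible, provided that there are at least two such sets.
2. *Duplicating an element $j$.* Add a new element $j'$ and, for each trajectory $t\ni j$, the trajectory $(t\setminus\{j\})\cup\{j'\}$.
3. *Adjoining a new element* to all trajectories.

For paths in an undirected graph, these operations are deletion and contraction of edges, addition of a parallel edge, and extension of the graph by an edge at a terminal.

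**Theorem 6.** *Let $\mathcal K$ be a closed class of antichains. Consider polynomial-time algorithms with tests for rational matrices with arbitrary $n$.*

(i) *If $\kappa$ is bounded on $\mathcal K$, then such an algorithm computes all five radii exactly.*

(ii) *If $\kappa$ is unbounded on $\mathcal K$ and P ≠ NP, then the least ratio with which such an algorithm approximates $\rho_1$ on $\mathcal K$ is exactly 2. The same is true of $\rho_2$.*

*Proof.* Assertion (i) and the attainability of the ratio 2 follow from Theorem 3.

Let $\kappa$ be unbounded, and fix $p,\nu\ge1$. Choose $T\in\mathcal K$ and $Q,c,D$ satisfying (2) with $|D|\ge p$. Then $Q$ is infeasible, so $c\notin Q$. The minimality in (2) gives $Q\cap D=\varnothing$. Choose $D_0\subseteq D$ with $|D_0|=p$, and put
$$X=Q\cup(D\setminus D_0),\qquad Y=Q\cup D\cup\{c\}.$$
By (2), the corresponding minor is $\{\{c\},D_0\}$. Duplicate $c$ a total of $\nu-1$ times, duplicate each element of $D_0$ once, and adjoin $e$. The result is $T_{p,\nu}$, which therefore belongs to $\mathcal K$.

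By Corollary 4, tests for $T_{p,\nu}$ take polynomial time. An algorithm with ratio $\theta<2$ would return a value less than 1 in the first case of Theorem 5 and a value at least 1 in the second. This would imply P = NP. ∎

## REFERENCES

1. E. E. Gurevskii and V. A. Emelichev, On five types of stability of the lexicographic variant of the combinatorial bottleneck problem. *Discrete Math. Appl.* (2009) **19**, 337–348.
2. V. A. Emelichev and E. E. Gurevsky, On stability kernel of a multicriteria combinatorial minimax problem. *Diskretn. Anal. Issled. Oper.* (2008) **15**, No. 5, 6–19 (in Russian).
3. K. G. Kuzmin, Yu. V. Nikulin, and M. M. Mäkelä, On necessary and sufficient conditions for stability and quasistability in combinatorial multicriteria optimization. *Control Cybern.* (2017) **46**, 361–382.
4. E. N. Gordeev and V. K. Leont'ev, Stability in bottleneck problems. *USSR Comput. Math. Math. Phys.* (1980) **20**, No. 4, 275–280.
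5. E. N. Gordeev, On the stability of bottleneck problems. *Comput. Math. Math. Phys.* (1993) **33**, 1229–1237.
6. N. Chakravarti and A. P. M. Wagelmans, Calculation of stability radii for combinatorial optimization problems. *Oper. Res. Lett.* (1998) **23**, 1–7.
7. V. A. Emelichev and V. N. Krichko, A formula for the stability radius of a vector $l_\infty$-extremal trajectory problem. *Discrete Math. Appl.* (2004) **14**, 33–39.
8. V. A. Emelichev and R. A. Berdysheva, On the radii of steadiness, quasi-steadiness, and stability of a vector trajectory problem on lexicographic optimization. *Discrete Math. Appl.* (1998) **8**, 135–142.
9. E. Girlich, R. A. Berdysheva, and V. A. Emelichev, *Stability of Trajectorial Problem of Lexicographic Discrete Optimization*. Preprint 98-01, Otto von Guericke University, Magdeburg, 1998.
10. V. A. Emelichev and V. V. Korotkov, Stability radius bounds for the lexicographic optimum of the vector Boolean problem with Savage's risk criteria. *Diskretn. Anal. Issled. Oper.* (2011) **18**, No. 2, 41–50 (in Russian).
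11. V. A. Emelichev, A. V. Karpuk, and K. G. Kuzmin, On quasistability of the lexicographic minimax combinatorial problem with decomposing variables. *Diskretn. Anal. Issled. Oper.* (2010) **17**, No. 3, 32–45 (in Russian).
12. A. Kasperski and P. Zieliński, Possibilistic bottleneck combinatorial optimization problems with ill-known weights. *Int. J. Approx. Reason.* (2011) **52**, 1298–1311.
13. J. Edmonds and D. R. Fulkerson, Bottleneck extrema. *J. Combin. Theory* (1970) **8**, 299–306.
14. A. Kasperski and P. Zieliński, Bottleneck combinatorial optimization problems with uncertain costs and the OWA criterion. arXiv:1307.4521 (2013).
15. S. Fortune, J. Hopcroft, and J. Wyllie, The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* (1980) **10**, 111–121.
16. S. A. Cook, The complexity of theorem-proving procedures. In: *Proc. 3rd ACM Symp. Theory of Computing*, 1971, pp. 151–158.
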